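# Nonparametric Decentralized Detection With Sparse Sensor Selection: How Many Samples Does an Optimal Design Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fusion center must choose at most $k$ of $S$ heterogeneous sensors, their quantizers, and its own decision rule from $N$ training samples. We ask when one training method can match, on every network, the error probability of all methods that treat the sensors symmetrically, including methods tailored to that network. The sensors are conditionally independent and $L$-ary, with a common no-event distribution and arbitrary unknown event distributions. The answer is governed by**

$$N_*=\min\{k\log S,\ (\log S)^{L/2}+(\log S)^{(L-1)/2}\log k\}.$$

**Under any symmetric selection and rate budget, $N_*$ samples suffice for any fixed excess error, up to a power of $\log\log S$. This extra factor disappears at both ends of the sparsity range. Conversely, if $C\log S\le N=o(N_*)$, the minimax excess error tends to $1/2$. In particular, the sample complexity in the worst case over budgets has exact order $(\log S)^{(L+1)/2}$.**

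***Index Terms*—Compound decision, decentralized detection, empirical Bayes, metric entropy, sample complexity, sensor selection.**

## I. Introduction

In a decentralized detection system, sensors compress their observations into short messages, from which a fusion center decides whether an event has occurred [1]. When the distributions are unknown, the rules must be learned. Nguyen, Wainwright, and Jordan [2] used kernels for this purpose. Wang, Liang, Xing, and Shen [3] extended the approach to heterogeneous networks by giving each sensor a kernel weight and switching sensors off with an $l_1$ penalty. They proved convergence to critical points, and showed that the estimation error of a surrogate risk vanishes when $S/N\to0$.

This leaves open whether the learned detector is as good as the data allow. A penalty suited to a few strong sensors need not suit many weak ones. Moreover, selection matters most when $S$ is much larger than $N$.

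We therefore compare a training method with the best method for the network at hand, among all those that do not use the sensors' names. That competitor may know the list of sensor distributions, and has only to learn which sensor has which. It is at least as good as the method of [3] with any loss, any regularization parameters, and any kernel family that treats the sensors alike. We determine how many samples a single method needs to match it on every network.

### A. Main Contributions

1. We construct a method that jointly selects sensors, allocates rates, and designs the quantizers and the fusion rule. It matches the competitor's true error probability, using the same samples, once $N$ is polylogarithmic in $S$.
2. We prove a converse that matches up to a power of $\log\log S$. Below the threshold, the excess error is asymptotically that of a coin toss against a perfect detector.
3. We identify three sparsity regimes. With $\Lambda=\log S$, they are as follows.

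| Number of selected sensors | Order of $N_*$ |
|---|---|
| $k\le\Lambda^{(L-2)/2}$ | $k\Lambda$ |
| $\Lambda^{(L-2)/2}\le k\le e^{\sqrt\Lambda}$ | $\Lambda^{L/2}$ |
| $k\ge e^{\sqrt\Lambda}$ | $\Lambda^{(L-1)/2}\log k$ |

Thus the familiar cost $k\log S$ is correct only for very small $k$. It is followed by a long plateau, on which selecting more sensors requires essentially no more data.

Our results are statistical, and we make no claim of computational efficiency. Unlike [3], we assume conditional independence and a common no-event distribution.

### B. Related Work

The kernel approach was extended to online training in [4], and error exponents with training sequences were studied in [5]. Phase boundaries for feature selection are known in specific rare-and-weak models [6]–[8]. Empirical Bayes classifiers, which shrink each feature using the data of all features, were proposed in [9], [10], and our method follows that idea. To our knowledge, these works do not give network-by-network optimality under a selection or rate budget.

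The symmetric benchmark comes from compound decision theory [11], [12], and also appears in competitive testing and estimation [14], [15]. Liang and Han [13] bound the gap between symmetric and coordinatewise oracles in Gaussian and Poisson models. Our Lemma 2 is a multinomial statement of this kind, based on the leave-one-out comparison of [12].

For sub-Gaussian normal means, the total squared-error regret is at least of order $\log^2S$ [16]. In our one-parameter case, $L=2$, the exponent is at most $3/2$. The proof exploits the fact that detection needs only relative accuracy, and only on sensors that can be selected.

## II. Background

We use the following theorem of Bronshtein [17].

*Fact 1:* For $0<\delta<1$, the convex functions on $[-1,1]^d$ that are bounded by $1$ and $1$-Lipschitz have a $\delta$-net in supremum norm of log-size at most $C_d\delta^{-d/2}$.

We also use the inequalities of Pinsker, Berry–Esseen, and Efron–Stein [20], and the method of types. Hoeffding's exponential moment bound is used for sampling both with and without replacement [19].

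## III. Problem Formulation

### A. System Model and Notations

The state $Y$ is uniform on $\{-1,+1\}$. There are $S\ge16$ sensors, whose observations $X^s\in\{1,\dots,L\}$ are independent given $Y$. Under $Y=-1$ they have a known law $p$, with $\min_xp(x)\ge p_0>0$. Under $Y=+1$ they have arbitrary unknown laws $q=(q_1,\dots,q_S)$.

A common $p$ arises from calibration. A sensor that digitizes a continuous reading at the $L$-quantiles of its own background noise has uniform $p$, whatever that noise is. For $L=2$, the assumption is a common false-alarm rate.

The training data are $N$ independent observation vectors with $Y=+1$. Vectors with $Y=-1$ can be simulated.

Write $d=L-1\ge1$ and $\Lambda=\log S$, and let $|\cdot|$ be the Euclidean norm. Positive constants $c,C$ depend only on $L$ and $p_0$, and may change from line to line.

### B. Budgets and Designs

A *budget* is a set of vectors $(L_1,\dots,L_S)$ of positive integers that is closed under permutations. Sensor $s$ sends one of $L_s$ messages, so $L_s=1$ means that it is silent. Let $k\ge1$ be the largest number of non-silent sensors allowed. Examples are a limit on the number of sensors, a sum-rate limit, and a pool of links with different rates.

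A *design* $D$ consists of a vector in the budget, quantizers of these sizes, and a fusion rule. Randomization is allowed. The design *uses* a sensor if that sensor's message depends on its observation. When the event law of the observation vector is $P$, the error probability is

$$\mathrm{err}(D,P)=\tfrac12p^{\otimes S}(D\text{ decides }+1)+\tfrac12P(D\text{ decides }-1).$$

### C. Regret

A *method* $\mathcal M$ is a possibly randomized map from training data to designs. Let $\mathcal E(\mathcal M,q)$ be its expected error when the laws $q_i$ are assigned to the sensors by a uniform permutation $\pi$.

For a method that treats the sensors symmetrically, this is simply its error on $q$. Any method can be symmetrized by randomly relabeling the sensors. Define

$$\mathcal E^*(q)=\inf_{\mathcal M}\mathcal E(\mathcal M,q),\qquad
\mathrm{Reg}_N=\inf_{\mathcal M}\sup_q\,[\mathcal E(\mathcal M,q)-\mathcal E^*(q)].$$

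The method in the first infimum may depend on $q$.

## IV. Main Results

### A. Algorithm Design

For a small $\varepsilon>0$, set

$$R=\varepsilon^{-2}\sqrt\Lambda,\quad b=R/\sqrt N,\quad m=\lfloor\varepsilon^2/b^2\rfloor,\quad n=N-m.\tag{1}$$

Appendix B constructs finite lists $\mathcal D_{k'}$ of rules, which do not depend on $q$. Each rule converts the sensors' histograms into estimates of their event laws. It then returns a design that is optimal for these estimates among those using at most $k'$ sensors.

**Algorithm 1: Sensor Selection via Validated Shrinkage**

- **Step 1:** For $k'=k,\lceil k/2\rceil,\lceil k/4\rceil,\dots,1$, apply every rule in $\mathcal D_{k'}$ to the first $n$ training vectors.
- **Step 2:** For each resulting design, compute the false-alarm probability from $p$, and estimate the miss probability on the last $m$ vectors.
- **Output:** The design with the smallest estimated error.

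*Remark 1:* The fusion rule can be taken to threshold a sum of per-sensor scores. It therefore has the form produced by the weighted count kernel of [3].

### B. Performance Analysis

*Theorem 1:* For every budget and every $0<\varepsilon<1/2$, we have $\mathrm{Reg}_N\le\varepsilon$ whenever

$$N\ge\varepsilon^{-C}\min\{k\Lambda,\ \Lambda^{(L+1)/2},\ N_*(\log\Lambda)^C\}.$$

*Outline of the Proof:* Empirical estimates suffice for the first term. For the other two, we show that the competitor effectively uses a product of posterior means, and that withholding $m$ samples barely changes these means (Appendix A). We then encode the means in about $N_*/\Lambda$ bits, using the geometry of level sets of mixture densities (Appendix B). The withheld samples suffice to choose among the codewords (Appendix C). □

*Theorem 2:* There is a constant $C_0$ such that, for every budget and every $N\ge C_0\Lambda$,

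$$\mathrm{Reg}_N\ge\tfrac12-C(N/N_*)^{1/12}.$$

If $p$ is uniform, then also $\mathrm{Reg}_N\ge c$ at $N=\lceil\log_LS\rceil$.

*Outline of the Proof:* We construct about $N_*/\Lambda$ possible subpopulations of informative sensors, each barely detectable among the uninformative ones. A small random fraction of them is present, and only the competitor knows which. The details are in Appendix D. □

Let $\mathcal N(\varepsilon)$ be the smallest sample size from which the regret stays at most $\varepsilon$. The two theorems give the following.

*Corollary 1:* Suppose that $p$ is uniform or that $N_*\ge C\Lambda$. For all sufficiently small $\varepsilon$,

$$cN_*\le\mathcal N(\varepsilon)\le\varepsilon^{-C}N_*(\log\log S)^C.$$

The last factor can be replaced by a constant if $k\le\Lambda^{(L-2)/2}$, or if $k\ge S^a$ for a fixed $a>0$.

*Remark 2:* If $p$ is unknown, it can be estimated from $N$ no-event vectors. The pooled add-one estimate has expected divergence $O(1/(NS))$. The resulting product law is within $O(N^{-1/2})$ of $p^{\otimes S}$ in expected total variation, so the regret grows by $O(N^{-1/2})$.

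## V. Conclusion

For calibrated, conditionally independent sensors, one method matches every symmetric scheme for selection, quantization, and fusion on every network, with polylogarithmically many samples. We determined the required number for every sparsity level, up to a power of $\log\log S$. Removing that factor in the intermediate range remains open, as do the optimal dependence on $\varepsilon$, efficient implementation, and dependent observations.

## Appendix A: Posterior Means

Use the parameters (1), with $\varepsilon$ sufficiently small and $N\ge\varepsilon^{-C}\Lambda^{L/2}$ for a large $C$. Then $b\le\varepsilon$ and $n\ge N/2$. In Appendices A and B, $k$ may be replaced by any smaller positive integer. Arrays are indexed by laws $i$ or by sensors $s$, as convenient.

Put $r_i=q_i-p$. Call law $i$ *weak* if $|r_i|\le2b$, and *strong* otherwise.

The following definitions apply at either sample size $\nu\in\{n,N\}$, which is shown as a superscript when needed. Let $T_i$ be the type (vector of symbol counts) of the first $\nu$ samples from law $i$, and put $u(t)=t/\nu-p$. Let $f_i(t)$ and $\varphi(t)$ be the probabilities of type $t$ under $q_i$ and $p$. Set $f=\sum_{i\text{ weak}}f_i$, and let $\langle\cdot\rangle_t$ denote the average over weak laws with weights $w_i=f_i(t)/f(t)$. Define

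$$\mu(t)=\langle r\rangle_t,\qquad v(t)=\langle\min\{|r|,\sqrt N|r|^2\}\rangle_t.$$

For weak $i$, put $M_i=\mu(T_i)$ and $V_i=v(T_i)1\{|u(T_i)|\le3b\}$. For strong $i$, put $M_i=r_i$ and $V_i=0$.

Let $\Omega$ be the event that $|u(T_i)-r_i|\le\varepsilon b$ for all $i$ at both sample sizes. Hoeffding's inequality gives

$$\Pr(\Omega^c)\le\varepsilon^2/S.\tag{2}$$

For a random array $a$, define the norm

$$\|a\|_k^2=\sup_\omega\mathbb E\sum_i\omega_i|a_i|^2=\int_0^\infty\min\Big\{k,\sum_i\Pr(|a_i|^2>\lambda)\Big\}d\lambda.\tag{3}$$

The supremum is over random $\omega\in[0,1]^S$ with $\mathbb E\sum\omega_i\le k$. It is attained by taking $\omega_i$ to be a threshold function of $|a_i|$, fractional at the threshold. Note that $\|a\|_{2k}^2\le2\|a\|_k^2$.

When every $p+a_s$ is a distribution, write $P_a=\bigotimes_s(p+a_s)$.

*Lemma 1:* Let $a,a'$ be such arrays.

(i) Suppose a random design $D$ uses a set $A$ of at most $k$ sensors, and put $\Delta^2=\mathbb E\sum_{s\in A}|a_s-a'_s|^2$. Then

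$$\mathbb E|\mathrm{err}(D,P_a)-\mathrm{err}(D,P_{a'})|\le C(\Delta^2+\Delta\|a\|_k)^{1/2}.$$

(ii) If the $a_i$ are independent, some design $D(a)$ using at most $k$ sensors has $\mathbb E\,\mathrm{err}(D(a),P_a)\le C/\|a\|_k^2$.

*Proof:* (i) The squared Hellinger distance between $p+a_s$ and $p+a'_s$ is at most $C|a_s-a'_s|^2$ if $|a_s|\le p_0/2$, and is always at most $C|a_s-a_s'|$. Hence it is at most $C(|a_s-a'_s|^2+|a_s||a_s-a'_s|)$. Sum over $A$ and apply Cauchy–Schwarz.

(ii) Select the $k$ sensors with largest $|a_s|$, and let $W$ be the sum of their $|a_s|^2$. Each sends $1\{a_s(X^s)>0\}$. By the Bhattacharyya bound, likelihood-ratio fusion has error at most $e^{-W/8}$.

Take the optimal $\omega$ in (3), and mark each $i$ independently with probability $\omega_i/2$. With probability at least $1/2$, fewer than $k$ indices other than $i$ are marked. Hence $\mathbb EW\ge\|a\|_k^2/4$.

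Deleting $a_i$ decreases $W$ only if $i$ was selected, and then by at most $|a_i|^2\le2$. Efron–Stein gives $\mathrm{Var}\,W\le2\mathbb EW$, and Chebyshev's inequality finishes the proof. □

Write $\mathrm{err}(D)$ for the error under the true event law.

*Lemma 2:* If $D$ is a possibly randomized function of the first $\nu$ training vectors, then

$$|\mathbb E\,\mathrm{err}(D)-\mathbb E\,\mathrm{err}(D,P_{M^\nu})|\le C\varepsilon.$$

*Proof:* Condition on the positions of the strong laws. Their test symbols are independent with laws $p+M_s$, so only weak sensors matter. Types are sufficient statistics.

Let $X$ be a fresh event vector, $O_s=(T_s,X^s)$, and $\tilde\mu_s=\mathbb E[r_{\pi(s)}\mid T_s,O_{-s}]$. By the chain rule and convexity, the expected divergence of the conditional law of $X$ from $P_M$ is at most

$$C\sum_s\mathbb E|\tilde\mu_s-\mu(T_s)|^2.\tag{4}$$

By Pinsker's inequality, it suffices to bound (4) by $C\varepsilon^2$. Types with $|u|>3b$ contribute at most this much, by (2).

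Fix $s$, a type $t$ with $|u(t)|\le3b$, and a symbol $x$. Given $T_s=t$, the variable $\psi=\tilde\mu_s(x)-\mu(t)(x)$ is a symmetric function of $O_{-s}$. Let $a_i$ be its mean given $\pi(s)=i$, and put $Q=\mathbb E[\psi^2\mid T_s=t]$. Then

$$Q=\mathrm{Cov}_w(r(x),a).\tag{5}$$

Let $F_i$ be the law of $O_s$ under $q_i$. For $i\ne j$, let $\psi_{ij}(o)=\psi_{ji}(o)$ be the mean of $\psi$ when one argument is $o$ and the others are drawn from the weak laws other than $i,j$. Given $\pi(s)=i$, the centered projections of $\psi$ on the observations from different laws are orthogonal. Therefore

$$\begin{aligned}Q&\ge\sum_{i\ne j}w_i\sum_oF_j(o)(\psi_{ij}(o)-a_i)^2\\&\ge\tfrac12\sum_{i<j}(a_i-a_j)^2\sum_o\min\{w_iF_j(o),w_jF_i(o)\}.\end{aligned}$$

The last inner sum is at least

$$c\,f(t)w_iw_j\sum_z\min\Big\{\frac{f_i(t+z)}{f_i(t)},\frac{f_j(t+z)}{f_j(t)}\Big\},\tag{6}$$

where $z$ ranges over zero-sum integer vectors with $|z|\le\sqrt N$.

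The two ratios in (6) differ by the factor $\exp(z\cdot\log(q_i/q_j))$, whose exponent is $O(R)$. Apply the pigeonhole principle in the ball of radius $\sqrt N/2$ and take differences. This shows that the exponent lies in $[-1,1]$ for at least $cN^{d/2}/R$ vectors $z$. These vectors form a symmetric set, and

$$\frac{f_i(t+z)f_i(t-z)}{f_i(t)^2}=\prod_y\frac{t_y!^2}{(t_y+z_y)!(t_y-z_y)!}\ge e^{-C|z|^2/N}.\tag{7}$$

Thus the sum in (6) is at least $cN^{d/2}/R$, and so $Q\ge cf(t)N^{d/2}R^{-1}\mathrm{Var}_w(a)$. Together with (5) and Cauchy–Schwarz, this gives

$$f(t)Q\le CRN^{-d/2}\langle|r-\mu(t)|^2\rangle_t.\tag{8}$$

It remains to sum these variances. For symbols $x\ne y$, put $\zeta_i=q_i(x)/q_i(y)$, and let $e_x,e_y$ be the corresponding unit vectors. Then

$$\langle\zeta\rangle_{t+e_x-e_y}-\langle\zeta\rangle_t=\mathrm{Var}_w(\zeta)/\langle\zeta\rangle_t.$$

The values $\zeta_i$ are bounded and span an interval of length $O(b)$. Their variances therefore sum to $O(b)$ along each lattice line in direction $e_x-e_y$. At most $C(Nb)^{d-1}$ such lines meet $\{|u|\le3b\}$.

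Since $q_i$ is a Lipschitz function of these ratios, summing (8) bounds the remaining part of (4) by

$$CRN^{-d/2}b(Nb)^{d-1}=CR^{d+1}/N\le\varepsilon^2.\qquad\square$$

The mean $\mu$ can be small through cancellation. The next lemma shows that this cannot happen for most sensors.

*Lemma 3:* At either sample size, $\|V\|_k\le C\|M\|_k$.

*Proof:* Fix $t$ with $|u(t)|\le3b$, and let $K=\lfloor\sqrt N\rfloor$. For symbols $x\ne y$, define

$$\delta_i=K\Big(\frac{q_i(x)}{p(x)}-\frac{q_i(y)}{p(y)}\Big),\qquad\zeta_i=K\log\frac{q_i(x)p(y)}{q_i(y)p(x)}.$$

These have the same sign and agree within a factor of $2$. Choose the pair maximizing $g=\langle\min\{|\delta|,\delta^2\}\rangle_t$, so that $g\ge c\sqrt Nv(t)$. We claim that some $t'\in\{t,t\pm K(e_x-e_y)\}$ satisfies

$$f(t')\ge cf(t),\qquad|\langle\delta\rangle_{t'}|\ge cg.\tag{9}$$

Unmarked averages below are taken at $t$. If $|\langle\delta\rangle|\ge c_1g$ for a small constant $c_1$, take $t'=t$. Otherwise $\langle\delta_+\rangle\ge\langle|\delta|\rangle/4$, and hence

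$$\langle\zeta_+\rangle\ge\max\{g/8,\ \langle|\zeta|\rangle/16\}.$$

Inequality (7) also holds for $\varphi$. After exchanging $x$ and $y$ if necessary, $t'=t+K(e_x-e_y)$ therefore has $\varphi(t')\ge c\varphi(t)$.

Put $Z=\langle e^\zeta\rangle$. Then $Z\ge\max\{\langle\zeta_+\rangle,e^{-\langle|\zeta|\rangle}\}\ge c$, which gives the first part of (9). Also $\langle\delta\rangle_{t'}=\langle\delta e^\zeta\rangle/Z$. Put $Z'=\langle e^{\zeta_+}\rangle\ge Z$.

If $Z'\le4$, the second part follows from $\delta(e^\zeta-1)\ge c\min\{|\delta|,\delta^2\}$ and the smallness of $c_1$.

If $Z'>4$, use $\delta e^\zeta\ge\frac12\zeta_+e^{\zeta_+}-1$ and Jensen's inequality:

$$\langle\delta e^\zeta\rangle\ge\tfrac12Z'\log Z'-1\ge\tfrac14Z'\log Z'\ge\tfrac14Z\langle\zeta_+\rangle.$$

This proves (9), and hence $|\mu(t')|\ge cv(t)$. Each $t'$ arises from $O(1)$ types $t$. Thus $\sum_i\Pr(V_i>\lambda)\le C\sum_i\Pr(|M_i|>c\lambda)$ for all $\lambda>0$, and (3) applies. □

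*Lemma 4:* Suppose $\omega$ is admissible in (3) and is a function of $\pi$ and the types $T^N$. Then

$$\mathbb E\sum_i\omega_i|M_i^N-M_i^n|^2\le C\varepsilon^2(\|M^N\|_k+1)^2.$$

Moreover, $\|M^N\|_k\le2\|M^n\|_k+1$.

*Proof:* Condition on $\pi$ and $T^N$, and consider a weak sensor of type $t$ with $|u(t)|\le3b$. Its last $m$ symbols are sampled without replacement from $t$.

Let $H_j$ be their log-likelihood ratio for a weak law $q_j$ against $p$. Its summands are $O(|r_j|)$, and its mean is $O(mb|r_j|)$. Since $\sqrt m\,b\le\varepsilon$, Hoeffding's bound gives

$$\|e^{-H_j}-1\|_{L^4}\le C\sqrt m|r_j|,\qquad\|e^{H_j}\|_{L^4}\le C.$$

Removing these symbols changes the posterior mean by

$$\langle(r-\mu^N(t))(e^{-H}-1)\rangle_t/\langle e^{-H}\rangle_t.$$

We have $1/\langle e^{-H}\rangle_t\le\langle e^H\rangle_t$. By Hölder's and Minkowski's inequalities, the change has $L^2$ norm at most $C\sqrt m\langle|r|^2\rangle_t\le C\varepsilon v^N(t)$.

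Lemma 3 and (2) now give the first assertion. For the second, take $\omega$ optimal for $M^N$ and use the triangle inequality. □

## Appendix B: Construction of the Lists

We begin with a geometric lemma. Shifting points along their normals is an idea from Dudley's approximation of convex bodies [18].

*Lemma 5:* Let $\Phi=F-\Psi$ on a convex subset of $\mathbb R^d$, where $F$ is convex and differentiable, and $\|\nabla^2\Psi\|\le K$ for a constant $K\ge1$. Let $A$ have diameter at most $\rho$. Suppose that, on $A$, the function $\Phi$ varies by at most $w$ and $|\nabla\Phi|\ge\rho$.

(a) For $0<\sigma\le\rho$, the set $A$ is covered by $C(\rho/\sigma)^{d-1}(1+w/(\rho\sigma))$ sets of diameter $\sigma$.

(b) Suppose also that $\rho\ge1$ and $|\nabla\Phi|\le2\rho$ on $A$. Then the maximum of some $\varepsilon^{-C}(1+w)\rho^{d-1}$ tangent planes of $F$ is within $\varepsilon$ of $F$ on $A$.

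*Proof:* Write $\mathbf n=\nabla\Phi/|\nabla\Phi|$. Split $A$ into $O(1)$ pieces of diameter at most $\rho/(8K)$, on each of which $\mathbf n$ is within $1/8$ of a unit vector $e$. Let $\perp$ denote projection onto $e^\perp$.

For $x,y$ in one piece, put $\Delta=x-y$, $\alpha=\rho\,\mathbf n(x)\cdot\Delta$, and $\beta=-\rho\,\mathbf n(y)\cdot\Delta$. Convexity of $F$ gives

$$\alpha,\beta\ge-w-K|\Delta|^2/2.\tag{10}$$

Hence $|e\cdot\Delta|\le|\Delta|/2+w/\rho$, so $|\Delta|\le2|\Delta_\perp|+2w/\rho$. Partitioning the projection into cells of size $\sigma$ proves (a).

For (b), let $\delta=c\sqrt\varepsilon$. Slice each piece into at most $1+w/\delta^2$ parts on which $\Phi$ varies by at most $\delta^2$. In each part, (10) holds with $\delta^2$ in place of $w$.

Put $\bar x=x+\rho\,\mathbf n(x)/(4K)$ and $\bar\Delta=\bar x-\bar y$. Then

$$\bar\Delta\cdot\Delta=|\Delta|^2+\frac{\alpha+\beta}{4K}\ge\tfrac34|\Delta|^2-\tfrac12\delta^2,\tag{11}$$

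so $|\Delta|\le2|\bar\Delta|+\delta$. Also $\mathbf n(x)\cdot\bar\Delta\ge\alpha/\rho$ and $-\mathbf n(y)\cdot\bar\Delta\ge\beta/\rho$. Together with (10), these give $|e\cdot\bar\Delta|\le|\bar\Delta|/2+2\delta$.

Partition the projections $\bar x_\perp$ into $C(\rho/\delta)^{d-1}$ cells of diameter $\delta$. Within a cell, $|\bar\Delta|$ and $|\Delta|$ are $O(\delta)$. By (10) and (11), $|\alpha|$ and $|\beta|$ are $O(\delta^2)$. Thus $(\nabla F(x)-\nabla F(y))\cdot\Delta\le C\delta^2\le\varepsilon$, and one tangent plane per cell suffices. □

From now on the sample size is $n$, and $\mathcal L$ denotes any factor of the form $(\varepsilon^{-1}\log N)^C$.

*Proposition 1:* There is a list $\mathcal D_k$, independent of $q$, of maps from $n$ training vectors to designs using at most $k$ sensors, with

$$\log|\mathcal D_k|\le\min\{\varepsilon^{-C}R^d,\ \mathcal LR^{d-1}(1+R^{-1}\log k)\}.$$

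It has the following property. Whenever $\|M\|_k\le1/\varepsilon$, there is an array $\Gamma$ with

$$\|\Gamma-M\|_k\le C\varepsilon(\|M\|_k+1),\tag{12}$$

and a member of the list that, with probability at least $1-\varepsilon$, minimizes $\mathrm{err}(\cdot,P_\Gamma)$ among designs using at most $k$ sensors.

*Proof:* We describe a suitable rule by a short bit string. The list consists of the rules described by all strings of that length. Estimates are projected so that $p+\Gamma_s$ is a distribution, which cannot increase their error. Empty classes of laws are flagged and omitted.

**Step 1: Reduction to near types.** Call $t$ *near* if $|u(t)|\le b$. At all other types, use $\Gamma_s=u(T_s)$.

On $\Omega$, strong sensors have no near types, and their error is at most $\varepsilon|M_s|$. For a weak sensor at a type that is not near,

$$|u-\mu|\le\varepsilon|u|+C\langle1\{|u-r|>\varepsilon b\}\rangle_t.$$

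The last term has norm $O(\varepsilon)$ by (2). So these sensors satisfy (12).

Put $G=N^{L+2}$. There are at most $N^L$ types. By Lemma 3, it suffices that the estimate $\gamma$ used at a near type $t$ satisfy

$$|\gamma-\mu(t)|\le C\varepsilon\big(|\mu(t)|+v(t)+k^{-1/2}\big)+C\big(G\min\{f(t),k\}\big)^{-1/2}.\tag{13}$$

**Step 2: Coordinates and inner laws.** Put $\tau=\sqrt Nu$ and $\theta_i=\sqrt Nr_i$, and identify the zero-sum hyperplane isometrically with $\mathbb R^d$. For weak $i$, let $\ell_i=f_i/\varphi$. Then $\log\ell_i$ is affine in $\tau$, has slope at most $C|\theta_i|$, and is bounded in absolute value by $CR^2$ on $[-R,R]^d$. Let $h=\sum_{i\text{ weak}}\ell_i$.

Call a weak law *inner* if $|\theta_i|\le1$, and *outer* otherwise. With sums over inner laws, define

$$h_0=\sum\ell_i,\qquad B=\sum\theta_i\ell_i,\qquad U=|B|+\sum|\theta_i|^2\ell_i+h_0/S.$$

Then $\|\nabla B\|\le CU$. Both $\log U$ and $\log h_0$ are $C$-Lipschitz and bounded in absolute value by $CR^2$. Moreover,

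$$U/h\le\sqrt N(|\mu|+v)+1/S.\tag{14}$$

Divide the domain into cubes of side $\varepsilon$. On each cube, $B$ is determined within $C\varepsilon U$ by two quantities at its center: the integer $\lceil\log U\rceil$, and the vector $Be^{-\lceil\log U\rceil}$ rounded to precision $\varepsilon$.

**Step 3: The first size bound.** Store these quantities on all cubes. The integers at adjacent cubes differ by $O(1)$. Coding their differences along a spanning tree takes $\varepsilon^{-C}R^d$ bits in total.

With sums over outer laws, put

$$H_0=\sum2|\theta_i|\ell_i,\qquad H_x=\sum(\theta_i(x)+2|\theta_i|)\ell_i\quad(1\le x\le L).$$

The logarithms of $h,H_0,\dots,H_L$ are convex, $CR$-Lipschitz, and bounded in absolute value by $CR^2$. After rescaling, Fact 1 specifies each within $\varepsilon$ using $C(R^2/\varepsilon)^{d/2}$ bits.

We have $\sqrt N\mu(x)=(B(x)+H_x-H_0)/h$, and $H_x/h\le3\sqrt Nv$ for $0\le x\le L$. With (14), substituting the approximations gives (13). The rule optimizes the design for these estimates.

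**Step 4: Classes for the second bound.** Partition the outer laws into $J\le\mathcal L$ classes, using fixed centers $\vartheta_j$ with $|\vartheta_j|\ge1$, so that $|\theta_i-\vartheta_j|\le\varepsilon|\vartheta_j|$ in class $j$. The inner laws form class $0$. Let $h_j$ be the sum of $\ell_i$ over class $j$, and put $g_j=\varphi h_j$, so that $f=\sum_jg_j$.

Extend $\varphi$ to real $\tau$ by the gamma function. On $|\tau|\le R$, the Hessians of $\log\varphi$ and $\log h_0$ are bounded. Up to $O(N^{-1/2})$, the gradient $\nabla\log f_i$ is the projection of $(n/\sqrt N)\log(nq_i/t)$ onto the hyperplane. Consequently,

$$|\nabla\log g_0|\ge c|\tau|-C,\qquad|\nabla\log g_j|\ge c|\vartheta_j-\tau|-C\varepsilon|\vartheta_j|\quad(j\ge1).\tag{15}$$

Call class $j\ge1$ *local* at $\tau$ if $|\vartheta_j-\tau|\le C_1\varepsilon|\tau|$, for a large constant $C_1$. Class $0$ is never local. By (15), a nonlocal class has $|\nabla\log g_j|\ge\varepsilon|\tau|$ whenever $|\tau|\ge C$.

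If $f(t)<1/G$, (13) holds automatically. Types with $f(t)>kG$ are treated in Step 7. Every other near type belongs to one of two zones.

- *Low zone:* $1/G\le f\le G^3$. Call class $j\ge0$ *significant* if $g_j\ge G^{-3}$. For such a class, $\Phi=\log g_j$ is $O(\log N)$ in absolute value.
- *Middle zone:* $G^3<f\le kG$. Here $\min\{f,k\}v^2\le\|V\|_k^2\le C\varepsilon^{-2}$ and $\sqrt Nv\ge(f-g_0)/f$. Hence $(f-g_0)^2\le G^2f$ and $g_0\ge f/2$. Call class $j\ge1$ *significant* if $g_j^2\ge G^{-3}g_0$. For such a class, $\Phi=\log g_j-\frac12\log g_0$ is $O(\log N)$ in absolute value.

In both zones, $\Phi$ is the convex function $\log h_j$ minus a function with bounded Hessian.

**Step 5: A thin set.** Let $\mathcal Z$ consist of the middle zone and those low types at which some significant class is nonlocal. We claim that, for $1\le\sigma\le CR$, it is covered by

$$\mathcal L(R/\sigma)^{d-1}(1+R^{-1}\log k)\tag{16}$$

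sets of diameter $\sigma$.

For the low types, the ball $|\tau|\le C$ needs $O(1)$ sets. Outside it, treat each class and each dyadic annulus $\varrho\le|\tau|\le2\varrho$ separately. Split the annulus into $O(\varepsilon^{-d})$ pieces of diameter $\rho=\varepsilon\varrho$. If $\sigma>\rho$, one set covers a piece. Otherwise apply Lemma 5(a) with $w=O(\log N)$.

If the middle zone is nonempty, then $k>G^2$. Taking $\omega_i=k/S$ in (3) shows that $\sum_i\mathbb E|a_i|\le S\|a\|_k/\sqrt k$ for any array. The number of strong or outer laws is thus at most

$$C\sqrt N\sum_i\mathbb E(|M_i|+V_i)\le C\sqrt N\,S/(\varepsilon\sqrt k)\le S/2.$$

The method of types then gives $g_0\ge(S/2)N^{-L}e^{-C(1+|\tau|^2)}$.

If $\log(2kG^2)\le\Lambda/2$, this forces $|\tau|\ge c\sqrt\Lambda$ in the middle zone, and so $|\nabla\log g_0|\ge c\varepsilon^2R$ there. Split the zone into $\varepsilon^{-C}$ pieces of diameter $\rho=c\varepsilon^2R$. Lemma 5(a), applied to $\log g_0$ with $w=\log(kG)$, gives (16).

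Otherwise $R\le\mathcal L(1+R^{-1}\log k)$, and (16) sets suffice to cover the whole ball $|\tau|\le R$.

**Step 6: Encoding on the thin set.** On each $\varepsilon$-cube meeting $\mathcal Z$, store its location, the data of Step 2, and $\log h_0$ within $\varepsilon$. This defines $\hat B$ and $\hat h_0$, which we set to zero elsewhere.

For each outer class and each zone, consider the types in $\mathcal Z$ where the class is significant. Group them dyadically by $|\nabla\Phi|\in[\rho,2\rho]$, where $1\le\rho\le CR$. Cover each group using (16) with $\sigma=\rho$, and apply Lemma 5(b). Where $|\nabla\Phi|<1$, one tangent plane per cube of side $c\varepsilon$ suffices.

In total, this uses $\mathcal LR^{d-1}(1+R^{-1}\log k)$ planes and cubes, each requiring $O(\log N)$ bits after rounding. Exponentiating the maximum of the planes gives functions $\hat h_j$. They satisfy $0\le\hat h_j\le2h_j$ at all near types, and $\hat h_j=(1+O(\varepsilon))h_j$ wherever class $j$ is significant in $\mathcal Z$. Define

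$$\sqrt N\gamma(t)=\frac{\varphi\big(\hat B+\sum_{j\ge1}\vartheta_j\hat h_j\big)+G^{-2}\tau}{\varphi\sum_{j\ge0}\hat h_j+G^{-2}}.$$

On $\mathcal Z$, the insignificant classes and the term $G^{-2}$ together make up a fraction at most $CJG^{-3/2}f^{-1/2}$ of $f$. This fraction is at most $\varepsilon$ and at most $(Gf)^{-1/2}$. The other terms have relative error $O(\varepsilon)$, except for $\hat B$, which has error $O(\varepsilon U)$. With (14), this gives (13).

At a low type outside $\mathcal Z$, some class is significant and all significant classes are local. In particular, $|\tau|\ge1/2$. The other classes have total mass at most $(J+1)G^{-3}\le(\varepsilon/R)G^{-2}$, and $|\hat B|\le Ch_0$. Thus both $\sqrt N\gamma$ and $\sqrt N\mu$ lie within $C\varepsilon|\tau|$ of $\tau$. So (13) holds whenever $f\le kG$.

**Step 7: Crowded types.** At near types with $f\ge kG/4$, we have $|\mu|\le1/(\varepsilon\sqrt k)$. Rounding $\mu$ to a grid of mesh $\varepsilon/\sqrt k$ therefore produces at most $\varepsilon^{-C}$ values. Store each value together with one such type that attains it, called its *representative*.

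Call a near type *crowded* if at least $kG/2$ sensors have it. The rule discards sensors whose type is crowded and is not a representative. It uses the stored values at representatives, $\gamma$ at other near types, and $u$ elsewhere. It then optimizes the design over the retained sensors.

For the analysis, let $\Gamma$ be the rounded mean at representatives, at near types with $f>kG$, and at crowded types with $f\ge kG/4$. At the other near types, let it be $\gamma$. Then (13), and hence (12), holds.

The number of weak sensors of type $t$ has mean $f(t)$ and variance at most $f(t)$. By Chebyshev's inequality and (2), the following hold for all near types, except with probability $CN^L/G+\varepsilon^2\le\varepsilon$:

- every type with $f>kG$ is crowded;
- every crowded type has $f\ge kG/4$;
- every type with $f\ge kG/4$ has at least $k$ sensors.

On this event, the rule's estimates equal $\Gamma$ on the retained sensors, and each discarded sensor shares its value of $\Gamma$ with at least $k$ retained sensors. Since the budget is symmetric, a design can exchange a discarded sensor for an unused retained one with the same value. The rule is therefore optimal for $P_\Gamma$. □

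## Appendix C: Proof of Theorem 1

It suffices to obtain regret $C\varepsilon^{1/4}$ for small $\varepsilon$.

Suppose first that $N\ge\varepsilon^{-C}k\Lambda$. By the method of types, with probability at least $1-\varepsilon$, every sensor's empirical law has divergence at most $\varepsilon^2/k$ from its true law. On any $k$ sensors, the two product laws are then within $\varepsilon$ in total variation. Optimizing for the empirical laws gives regret $O(\varepsilon)$.

In the remaining cases, $N\ge\varepsilon^{-C}\Lambda^{L/2}$, and we use Algorithm 1. Let $k'$ be the largest value in its Step 1 for which $\|M^n\|_{k'}\le\varepsilon^{-1/4}$. It exists because $\|M^n\|_1\le\sqrt2$. We claim that some random design $D^\circ$, using at most $k'$ sensors, satisfies

$$\mathbb E\,\mathrm{err}(D^\circ,P_{M^n})\le\mathcal E^*(q)+C\varepsilon^{1/4}.\tag{17}$$

If $k'<k$, then $\|M^n\|_{k'}^2\ge\varepsilon^{-1/2}/2$, and Lemma 1(ii) gives (17).

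If $k'=k$, let $D^\circ$ minimize $\mathrm{err}(\cdot,P_{M^N})$. By Lemma 2, the expected minimum is at most $\mathcal E^*(q)+C\varepsilon$. The set of sensors used is a function of $\pi$ and $T^N$. Lemma 4 therefore allows Lemma 1(i) to be applied with $\Delta\le C\varepsilon^{3/4}$, which gives (17).

Now take $\Gamma$ and the list member $\hat D$ from Proposition 1, applied with $k'$. Then $\|\Gamma-M^n\|_{k'}\le C\varepsilon^{3/4}$. Lemma 2, Lemma 1(i), and the optimality of $\hat D$ give

$$\begin{aligned}\mathbb E\,\mathrm{err}(\hat D)&\le\mathbb E\,\mathrm{err}(\hat D,P_\Gamma)+C\varepsilon^{1/4}\\&\le\mathbb E\,\mathrm{err}(D^\circ,P_\Gamma)+C\varepsilon^{1/4}\le\mathcal E^*(q)+C\varepsilon^{1/4}.\end{aligned}$$

Let $\mathcal D$ be the union of the $O(\Lambda)$ lists. Given $\pi$, the last $m$ vectors are independent of all candidate designs. By Hoeffding's inequality, validation adds at most $C\sqrt{\log(2|\mathcal D|)/m}$ to the expected error.

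Since $m\ge\varepsilon^6N/(2\Lambda)$, this is at most $\varepsilon$ under either of the conditions

$$N\ge\varepsilon^{-C}\Lambda^{1+d/2},\qquad\frac N{(\log N)^C}\ge\varepsilon^{-C}\big(\Lambda^{(d+1)/2}+\Lambda^{d/2}\log k\big).$$

The last bracket is at most $2\Lambda^{L}$. After enlarging $C$, the factor $\log N$ can therefore be replaced by $\log\Lambda$. This proves the theorem. □

## Appendix D: Proof of Theorem 2

In this appendix, put $R=\sqrt\Lambda$ and $b=R/\sqrt N$, which is small when $C_0$ is large. For the first assertion, we may assume that $S$ and $N_*/N$ exceed any given constant.

Let $\mathbb E_0$ and $\Pr_0$ refer to one type of $N$ samples drawn from $p$. Put $\psi(z)=\min\{z^2,z^{4/3}\}$.

**Step 1: The subpopulations.** For $\eta$ with $\sum_xp(x)\eta(x)=0$, let $q_\eta\propto pe^\eta$, and let $\ell_\eta$ be its $N$-sample likelihood ratio against $p$.

We choose points $\eta_1,\dots,\eta_K$ that are $N^{-1/2}$-separated, lie in a fixed narrow cone, and have $|\eta_j|\asymp b$. Then $r_j=q_{\eta_j}-p$ satisfies $r_j\cdot r_l\asymp b^2$ for all $j,l$. For parameters $a$ and $A$ given below, put

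$$x_j=(A\ell_{a\eta_j}/S)^{1/a}=\alpha_j\ell_{\eta_j},$$

where $\alpha_j=\mathbb E_0x_j\le(A/S)^{1/a}\le S^{-1/2}$. Strong convexity of the log-normalizer gives

$$\sqrt{\ell_{a\eta_j}\ell_{a\eta_l}}=g_{jl}\,\ell_{a(\eta_j+\eta_l)/2},\qquad g_{jl}\le e^{-cN|\eta_j-\eta_l|^2}.$$

In particular, $\sum_lg_{jl}\le C$. We will arrange that $K\ge cN_*/\Lambda$, that

$$S\,\mathbb E_0\psi(\sqrt{x_jx_l})\le Cg_{jl},\tag{18}$$

and that there are events $E_j\subseteq\{x_j\le1\}$ with

$$S\,\mathbb E_0[x_j^21_{E_j}]\ge c,\qquad S\sum_j{\Pr}_0(E_j)\le Ck.\tag{19}$$

Write $I(\eta)=N\,\mathrm{KL}(q_{a\eta}\|p)$. Near the origin, $I\asymp N|\eta|^2$, and its radial derivative is of order $N|\eta|$. The cone contains order $R^{d-1}$ rays with angular separation $C/R$.

*Case 1: $\log k\ge C_1R$, with $C_1$ large.* Take $a=2$ and $A=1$. On each ray, choose order $R^{-1}\log k$ separated points with

$$\tfrac14\log k\le\Lambda-I(\eta_j)\le\tfrac12\log k.$$

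Then $K\asymp R^{d-2}\log k$, and (18) follows from $\psi(z)\le z^2$.

Let $E_j=\{|\log\ell_{2\eta_j}-I(\eta_j)|\le\frac18\log k\}$. Under $q_{2\eta_j}$, this log-likelihood ratio has mean $I(\eta_j)$ and variance $O(R^2)$, so $E_j$ has probability at least $1/2$. On $E_j$ we have $k^{-5/8}\le x_j^2\le1$. Since $K\le C(\log k)^d$, (19) follows.

*Case 2: $\log k<C_1R$.* Take $a=3/2$ and $A=R$. On each of $K\asymp\min\{k,R^{d-1}\}$ rays, choose the point with $I(\eta_j)=\log(S/R)$. With $z=\sqrt{x_jx_l}$,

$$S\,\mathbb E_0\psi(z)=Rg_{jl}\,\mathbb E'\min\{z^{1/2},z^{-1/6}\},$$

where $\mathbb E'$ refers to $N$ samples from $q_{a(\eta_j+\eta_l)/2}$.

Under this law, $\log z$ is an i.i.d. sum with standard deviation of order $R$. Its Berry–Esseen error is $O(N^{-1/2})$, a small multiple of $1/R$ when $C_0$ is large. Every unit interval therefore has probability $O(1/R)$, which gives (18).

For $j=l$, the mean of $\log z$ is zero. So $E_j=\{-1\le\log x_j\le0\}$ has probability of order $1/R$ under this law. Hence $S\Pr_0(E_j)\asymp1$, which gives (19).

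**Step 2: A random network.** Put $\sigma^2=b^2K\ge cN_*/N$ and $\kappa=\sigma^{-7/4}$. Draw independent Bernoulli$(\kappa)$ variables $\xi_1,\dots,\xi_K$.

Given $\xi$, each sensor independently receives law $q_{\eta_j}$ with probability $\xi_j\alpha_j$, and law $p$ otherwise. This is valid because $\sum\alpha_j\le K/\sqrt S\le1/2$.

Put $B_\xi=\sum\xi_jx_j$. A sensor's type has density $h_\xi=1-\sum\xi_j\alpha_j+B_\xi\asymp1+B_\xi$ with respect to $\Pr_0$. The posterior mean of its deviation from $p$ is

$$\mu_\xi=\sum_j\xi_jx_jr_j/h_\xi,\qquad|\mu_\xi|\asymp bB_\xi/(1+B_\xi).\tag{20}$$

**Step 3: A method that knows $\xi$ succeeds.** Given $\xi$ and the data, the event law of the test vector is exactly $\bigotimes_s(p+\mu_\xi(T_s))$.

In (3), let $\omega_s$ be a small constant times the indicator that $B_\xi(T_s)\le2$ and $T_s\in\bigcup_{j:\xi_j=1}E_j$. This is admissible by (19). We have

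$$1\Big\{\sum_{l\ne j}\xi_lx_l\le1\Big\}\ge1-\sum_{l\ne j}\xi_l\min\{x_l,1\},$$

and $x_j^2\min\{x_l,1\}\le\psi(\sqrt{x_jx_l})$ on $E_j$. Hence (18)–(20) give

$$\|\mu_\xi\|_k^2\ge cb^2\Big(\sum_j\xi_j-C\sum_{j\ne l}\xi_j\xi_lg_{jl}\Big).$$

By Chebyshev's and Markov's inequalities, this is at least $c\kappa\sigma^2$, except with probability $C/(\kappa K)+C\kappa$. Lemma 1(ii) yields

$$\mathbb E\,\mathcal E^*(q)\le C\kappa+C/(\kappa\sigma^2)\le C\sigma^{-1/4}.\tag{21}$$

**Step 4: Every fixed method fails.** Let $\mathbf P_\pm$ be the joint laws of the training data and the test vector under $Y=\pm1$. Under $\mathbf P_+$, put $O_s=(T_s,X^s)$ and $\bar\xi=\mathbb E[\xi\mid O_{-1}]$.

Given $O_{-1}$, sensor $1$ is drawn from the population of Step 2 with $\bar\xi$ in place of $\xi$. The chain rule, convexity, and (20) give

$$\mathrm{KL}(\mathbf P_+\|\mathbf P_-)\le Cb^2S\,\mathbb E\,\mathbb E_0\frac{B_{\bar\xi}^2}{1+B_{\bar\xi}}.$$

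For $y_j\ge0$, we have $(\sum y_j)^2/(1+\sum y_j)\le\sum_{j,l}\psi(\sqrt{y_jy_l})$. Also $\psi(\lambda z)\le\lambda^{4/3}\psi(z)$ for $0\le\lambda\le1$. By (18), the divergence is therefore at most

$$Cb^2\sum_{j,l}g_{jl}\,\mathbb E(\bar\xi_j\bar\xi_l)^{2/3}\le Cb^2\sum_j\mathbb E\,\bar\xi_j^{4/3}.\tag{22}$$

By Jensen's inequality, revealing $\xi_{-j}$ can only increase the $j$th moment in (22). Given $\xi_{-j}$, let $Z$ be the likelihood ratio of $O_{-1}$ for $\xi_j=1$ against $\xi_j=0$. Bayes' formula bounds that moment by $2\kappa^{4/3}\mathbb E_{\xi_j=0}Z^{4/3}$.

For one sensor, the density of $O_s$ under $\xi_j=0$, relative to sampling from $p$, is at least $1/2$. Setting $\xi_j=1$ adds $x_jq_{\eta_j}(X^s)/p(X^s)-\alpha_j$ to it. Now use

$$(1+y)^{4/3}\le1+\tfrac43y+C\psi(|y|)\qquad(y\ge-1).$$

The linear term has mean zero, so the one-sensor moment is at most $1+C\,\mathbb E_0\psi(x_j)+C\alpha_j^2\le1+C/S$. By independence, $\mathbb E_{\xi_j=0}Z^{4/3}\le C$.

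Thus (22) is at most $C\sigma^2\kappa^{4/3}=C\sigma^{-1/3}$. By Pinsker's inequality, every method has average error at least $\frac12-C\sigma^{-1/6}$, even if it sees all test observations unquantized. The random network is exchangeable, so subtracting (21) proves the first assertion.

**Step 5: Uniform $p$.** Let $N=\lceil\log_LS\rceil$. For $x=1,2$, consider the network in which one sensor always outputs $x$ under the event, and all the others have law $p$.

Consider the event that exactly one training string is all $1$'s and exactly one is all $2$'s. Under both networks it has probability $(S-1)L^{-N}(1-2L^{-N})^{S-2}\ge c$, and the conditional laws of the data agree.

On this event, each tailored method identifies its informative sensor and achieves error $1/(2L)$ with one bit. Any single design has error, averaged over the two networks, at least the Bayes error against their mixture, which is $\frac12(2/L-1/L^2)$. On all other data, the conditional excess over the optimal tailored method is nonnegative. Hence $\mathrm{Reg}_N\ge c$. □
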